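\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\ER}{\mathsf{ER}}
\newcommand{\CCr}{\mathsf{CC}_{\mathsf{round}}}
\newcommand{\CCb}{\mathsf{CC}_{\mathsf{bit}}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Communication Lower Bound\\ in Federated Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

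\begin{document}
\maketitle

\begin{abstract}
We revisit the lower bound of Salgia and Chi for federated Q-learning. It says that agents who intermittently average their iterates obtain no speedup unless they communicate about $H=\frac{1}{1-\gamma}$ times, where $\gamma$ is the discount factor. We give a short, self-contained proof. On a symmetric three-state Markov decision process, one reflection of the samples reduces the over-estimation bias of Q-learning to the mean absolute value of a sum of i.i.d.\ variables, and one telescoping sum accounts for the communication schedule. The proof also yields a stronger statement. For every deterministic step size schedule and any number of agents, $R$ rounds and $N$ samples per agent and state-action pair leave an error of order at least $\gamma^{2R}\min\{H,H^2/\sqrt N\}$.
\end{abstract}

\noindent\textbf{Keywords:} federated Q-learning, communication complexity, lower bounds, over-estimation

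\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Q-learning \citep{Watkins1992} estimates the optimal Q-function of a Markov decision process (MDP) from sampled transitions. In its federated version, $M$ agents run the algorithm on their own samples and a server occasionally averages their tables. One hopes that the error falls as $M$ grows, even when the tables are averaged only rarely.

\citet{Salgia2024} found the limit of this approach. Their main theorem states that with fewer than order $\frac{1}{(1-\gamma)\log^2N}$ rounds, where $N$ is the number of samples per agent and state-action pair, the error stays above a level that does not depend on $M$. The cause is easy to describe. The maximum of two noisy estimates is biased upwards, and a bias shared by all agents survives averaging.

The proof is much longer than this description, mainly because the size of the noise depends on the random iterates themselves. It uses two auxiliary Q-learning processes, Freedman's inequality, a recursion across communication rounds, and three regimes of learning rates with further subcases. This raises two questions.
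\begin{itemize}
\item \emph{A direct argument:} Can the bias be bounded from below without controlling the random iterates?
\item \emph{The role of the hypotheses:} Are the logarithmic factors and the special step sizes in the theorem needed?
\end{itemize}

\subsection{Main results}

We write $H:=\frac1{1-\gamma}$ for the effective horizon. Our answers are as follows; Table~\ref{tab:comparison} compares them with the original.
\begin{itemize}
\item \emph{An elementary proof.} We prove Theorem~1 of \citet{Salgia2024}, for both rounds and bits, from two short lemmas. The first shows that the error accumulates the gaps between the estimates of two identical actions. The second bounds each gap from below by a symmetry argument. The only outside tool is H\"older's inequality.
\item \emph{A stronger bound.} The same proof gives an error of order at least $\gamma^{2R}\min\{H,H^2/\sqrt N\}$ for every number of rounds $R$ and every deterministic step size schedule. Thus $O(H)$ rounds give no speedup, and a speedup by a large factor $\lambda$ takes $\Omega(H\log\lambda)$ rounds.
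\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
\toprule
 & \citet{Salgia2024} & This work\\
\midrule
Step sizes & constant or rescaled linear & any deterministic schedule\\
Rounds that give no speedup & $O(H/\log^2N)$ & $O(H)$\\
Logarithmic loss in the error & $\log^3N$ & none\\
\midrule
Lemmas & six & two\\
Auxiliary Q-learning processes & two & none\\
Learning rate regimes & three, with subcases & two, one of them immediate\\
Probabilistic estimate & Freedman's inequality & moments of an i.i.d.\ sum\\
\bottomrule
\end{tabular}
\caption{The two lower bounds (top) and their proofs (bottom).}
\label{tab:comparison}
\end{table}

\subsection{Related work}

\paragraph{Single-agent Q-learning.}
Over-estimation is a well-known defect of Q-learning \citep{Hasselt2010}. Building on an instance of \citet{Azar2013}, \citet{Li2024} used it to show that Q-learning needs $\widetilde\Omega(H^4/\varepsilon^2)$ iterations to reach accuracy $\varepsilon$. We keep three of their ideas: two identical actions at a state that is rarely left, an absorbing state that exposes the initialization error, and the decomposition of a maximum into a mean and half a gap. For a constant step size $\eta$, \citet{Zhang2024} and \citet{Zhang2026} show that tied actions can cause a steady-state bias of order $\sqrt\eta$.

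\paragraph{Federated Q-learning.}
Linear speedup was established by \citet{Khodadadian2022} and \citet{Woo2023}. The closest work to ours is \citet{Salgia2024}. Besides the theorem, we owe to it the observation that an averaging step suppresses the bias for only about $1/\eta$ iterations. That paper also designs a variance-reduced algorithm with near-optimal sample complexity and $\widetilde O(H)$ rounds, a separate result that we do not revisit. \citet{Maity2026} obtain linear speedup with $O(H\log(MN))$ rounds by minibatching. The lower bound is presented again in the monograph of \citet[Chapter~7]{Chen2026}. We know of no earlier proof of it by a different route.

\paragraph{Lower bound techniques.}
A pair of good and bad absorbing states is a standard device in minimax lower bounds; see, e.g., \citet{Dann2015}. Bounding a first absolute moment through the second and fourth moments is also classical; see \citet{Berger1997}. What we add is the reflection in Lemma~\ref{lem:gap}, which removes the random iterate from the noise, and the telescoping count \eqref{eq:telescope}, which treats all schedules at once.

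\section{Background and Problem Formulation}

\subsection{Markov decision processes}

An MDP $\cM$ has finite state and action spaces $\cS$ and $\cA$, a transition kernel $P$, a deterministic reward $r:\cS\times\cA\to[0,1]$ and a discount factor $\gamma\in(0,1)$. Its optimal Q-function $Q^\star$ is the unique solution of $Q=\cT Q$, where
\[
(\cT Q)(s,a):=r(s,a)+\gamma\sum_{s'\in\cS}P(s'|s,a)\max_{a'\in\cA}Q(s',a').
\]

\subsection{Intermittent-communication algorithms}
\label{sec:protocol}

An algorithm $\sA$ is specified in advance by a number of iterations $T$, a batch size $B$, step sizes $\eta_1,\dots,\eta_T\in(0,1]$, and a set of averaging times $\cC(s,a)\subseteq\{1,\dots,T\}$ for each entry $(s,a)$. Every agent $m\in\{1,\dots,M\}$ starts from $Q_0^m=0$. In iteration $t$ it draws samples $Z^m_{t,b}(s,a)\sim P(\cdot|s,a)$ for $1\le b\le B$, independently over all indices. With $V_t^m(s):=\max_aQ_t^m(s,a)$, the updates are
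\begin{align}
Q^m_{t-\frac12}(s,a)&=(1-\eta_t)Q^m_{t-1}(s,a)+\eta_t\Big(r(s,a)+\frac\gamma B\sum_{b=1}^BV^m_{t-1}\big(Z^m_{t,b}(s,a)\big)\Big),\label{eq:local}\\
Q^m_t(s,a)&=\begin{cases}\frac1M\sum_{j=1}^MQ^j_{t-\frac12}(s,a)&\text{if }t\in\cC(s,a),\\[2pt] Q^m_{t-\frac12}(s,a)&\text{otherwise.}\end{cases}\label{eq:average}
\end{align}
The output is $\widehat Q:=\frac1M\sum_mQ^m_T$. Each agent uses $N:=BT$ samples per entry.

Algorithm~1 of \citet{Salgia2024} is the case in which all entries share one schedule, consisting of $R$ times that include $T$. We allow separate schedules so that the bit-level bound also covers agents who upload only part of their table.

\subsection{Performance measures}

The error rate is
\[
\ER(\sA;N,M):=\sup_{\cM}\E\big[\|\widehat Q-Q^\star\|_\infty\big],
\]
where $\cM$ ranges over the MDPs with the given $\cS$, $\cA$ and $\gamma$. The number of rounds is $\CCr:=|\bigcup_{s,a}\cC(s,a)|$, and $\CCb$ is the number of bits uploaded per agent. Our only convention about the encoding is that each uploaded entry costs at least one bit:
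\begin{equation}
\CCb\ \ge\ \sum_{s,a}|\cC(s,a)|.\label{eq:bits}
\end{equation}
This makes explicit the pair-by-pair count in \citet[Appendix~A.4]{Salgia2024}. Proposition~\ref{prop:compression} below shows that it cannot simply be dropped.

\section{Communication Complexity Lower Bound}

The following theorem bounds the error for every communication budget.

\begin{theorem}\label{thm:main}
Let $\gamma\in[1/2,1)$, $|\cS|\ge3$ and $|\cA|\ge2$. Let $\sA$ be any algorithm of Section~\ref{sec:protocol}, and set
\[
K:=\min\Big\{\CCr,\ \frac{2\,\CCb}{|\cS||\cA|}\Big\}.
\]
Then for every $M\ge1$,
\[
\ER(\sA;N,M)\ \ge\ 2^{-19}\,\gamma^{2K}\min\Big\{H,\ \frac{H^2}{\sqrt N}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The original theorem is a special case.

\begin{corollary}[{\citealp[Theorem~1]{Salgia2024}}]\label{cor:SC}
Fix any $c_0,c_1>0$. Let $\gamma\in[5/6,1)$, $|\cS|\ge4$, $|\cA|\ge2$ and $T\ge\max\{16,H\}$, and let $\eta_t=\eta\in(0,1)$ or $\eta_t=\frac1{1+c_\eta(1-\gamma)t}$ with $c_\eta>0$. Suppose that
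\[
\CCr\le\frac{c_0}{(1-\gamma)\log^2N}\qquad\text{or}\qquad\CCb\le\frac{c_1|\cS||\cA|}{(1-\gamma)\log^2N}.
\]
Then $\ER(\sA;N,M)\ge\frac{C_\gamma}{\sqrt N\log^3N}$ for every schedule, every batch size and every $M\ge2$, where $C_\gamma>0$ depends only on $\gamma$ and the fixed constants $c_0,c_1$.
\end{corollary}

\begin{proof}
Since $\log N\ge1$, either hypothesis gives $K\le cH$ with $c:=\max\{c_0,2c_1\}$. Since $\gamma^H\ge1/4$, we have $\gamma^{2K}\ge16^{-c}$. The minimum in Theorem~\ref{thm:main} is at least $H/\sqrt N$, so $C_\gamma=2^{-19}16^{-c}H$ works.
\end{proof}

To see why Theorem~\ref{thm:main} holds, measure time by the sum of the step sizes and take $K\le H$ and $N\ge H^2$. The algorithm must run for order $H$ units of time to forget its initialization. In one unit of time without communication, using at most $N/H$ samples, the estimates of two identical actions drift apart by order at least $H/\sqrt N$. This gap feeds a bias that persists for order $H$ units. An averaging step may close the gap, but it leaves the bias unchanged, and the gap reopens in one unit. The bias therefore builds up to order $H\cdot H/\sqrt N$.

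\begin{remark}[Dependence on the horizon]
When $\CCr\ge1$, the round hypothesis of Corollary~\ref{cor:SC} confines $N$ to a finite range that depends on $\gamma$. The size of $C_\gamma$ is therefore an essential part of the result. The central case of the original proof gives the rate $\min\{H,H^2/\sqrt N\}/\log^3N$. Theorem~\ref{thm:main} gives this rate in all cases, without the logarithms.
\end{remark}

\begin{remark}[The cost of a given speedup]
With $M=1$ and no communication, Theorem~\ref{thm:main} recovers the $H^4/\varepsilon^2$ lower bound of \citet{Li2024}, now for all deterministic step sizes. For general $M$ and $N\ge H^2$, suppose that $\ER(\sA;N,M)\le H^2/\sqrt{\lambda N}$, which is a $\lambda$-fold speedup over that rate. Then $\gamma^{2K}\ge16^{-K/H}$ forces $K\ge\frac H8(\log_2\lambda-38)$.
\end{remark}

\paragraph{Compression.}
\citet{Salgia2024} mention that a compressed mean estimate may replace the exact average, and they carry out their proof for the exact average. Our proof extends to a broad class of such estimates. Call a routine \emph{admissible} if it returns to all agents the same nonnegative estimate, computed from the history of the run and fresh randomness, whose conditional mean given that history is the exact average. Stochastic rounding of the entries to a nonnegative grid is an example.

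\begin{proposition}\label{prop:compression}
Replace the average in \eqref{eq:average} by an admissible routine.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} holds with $K=\CCr$. If \eqref{eq:bits} is satisfied, it holds as stated.
\item[(b)] Without \eqref{eq:bits}, the bit-level part of Corollary~\ref{cor:SC} fails for some admissible routine, whatever the values of $c_1>0$ and $C_\gamma>0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:compression}. It is not needed for Theorem~\ref{thm:main} or Corollary~\ref{cor:SC}.

\section{Conclusion}

We derived the communication lower bound for federated Q-learning from a scalar recursion, a reflection and a telescoping sum. The argument covers all deterministic step sizes and loses no logarithmic factors. It does use the fact that step sizes and schedules are fixed in advance. It would be interesting to know whether the bound persists when they are chosen from the observed samples.

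\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

We first place a symmetric instance on two entries that are rarely averaged. We then state two lemmas about the gap between these entries, deduce the theorem, and prove the lemmas. We abbreviate $\ER:=\ER(\sA;N,M)$, and all time intervals consist of integers.

\subsection{The hard instance}

Choose a state $s$ and two distinct actions $a,a'$ that minimize $|\cC(s,a)|+|\cC(s,a')|$. Call the state $0$ and the actions $1$ and $2$. The minimum is at most the mean over all choices, which is at most $2\,\CCb/(|\cS||\cA|)$ by \eqref{eq:bits}. Together with the definition of $\CCr$, this shows that
\[
\cC:=\cC(0,1)\cup\cC(0,2)\qquad\text{satisfies}\qquad|\cC|\le K.
\]
Call two other states $-1$ and $1$. Make every state other than $0$ absorbing, and for every action $a$ set
\[
P(0|0,a)=\gamma,\qquad P(1|0,a)=P(-1|0,a)=\frac{1-\gamma}2,\qquad r(s,a)=\frac{1+s}2\quad(s=-1,0,1).
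\]
Any remaining states have reward $0$ and play no role. Substitution into $Q=\cT Q$ gives $Q^\star(s,a)=\frac{1+s}2H$ for $s=-1,0,1$.

\subsection{Notation and preliminary results}

\paragraph{Step sizes.}
Let
\[
\Lambda_t:=\sum_{k=1}^t\eta_k,\qquad\varphi_{u,t}:=\prod_{k=u+1}^t(1-\eta_k),
\]
with $\Lambda_0=0$ and $\varphi_{u,u}=1$. For $x\in(0,1]$ and $\eta\in[0,1]$, concavity of $x^\eta$ and the bound $1-z\le e^{-z}$ give
\begin{equation}
x^\eta\le1-\eta(1-x)\le e^{-\eta(1-x)}.\label{eq:elementary}
\end{equation}
As $H\ge2$, we may take $x=1/2$ and $\eta=2/H$, which shows that $\gamma^H\ge1/4$.

\paragraph{The absorbing states.}
At states $\pm1$ the iterates are deterministic and unaffected by averaging. For all $m$ and $a$ we have $Q^m_t(-1,a)=0$ and $Q^m_t(1,a)=v_t$, where
\begin{equation}
v_0=0,\qquad v_t=(1-\eta_t)v_{t-1}+\eta_t(1+\gamma v_{t-1}).\label{eq:v}
\end{equation}
Thus $H-v_t=H\prod_{k\le t}(1-\eta_k(1-\gamma))$. In particular $v_t$ is nondecreasing, and by \eqref{eq:elementary},
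\begin{equation}
H\gamma^{\Lambda_t}\le H-v_t\le He^{-\Lambda_t/H}.\label{eq:vbounds}
\end{equation}

\paragraph{The gap.}
We follow the first agent, drop its superscript, and define
\[
D_t:=Q_t(0,1)-Q_t(0,2).
\]

\begin{lemma}[Gaps accumulate]\label{lem:bias}
We have
$\displaystyle\ \ER\ge\frac{\gamma^2}3\sum_{t=1}^T\gamma^{2(\Lambda_T-\Lambda_t)}\,\eta_t\,\E|D_{t-1}|$.
\end{lemma}

\begin{lemma}[Gaps reopen]\label{lem:gap}
If $0\le u\le t\le T$ and $\cC\cap(u,t]=\emptyset$, then
\[
\E|D_t|\ \ge\ \frac{\gamma v_u}{H}\cdot\frac{1-\varphi_{u,t}}{\sqrt{1+6B(t-u)/H}}.
\]
\end{lemma}

\subsection{Main analysis}

We show that
\begin{equation}
\ER\ \ge\ \frac{\gamma^{2K+6H+3}}6\cdot\frac H{\sqrt{1+6N/H^2}}.\label{eq:goal}
\end{equation}
This implies the theorem, because $\gamma^{6H+3}\ge2^{-15}$, the last fraction is at least $\min\{H,H^2/\sqrt N\}/\sqrt7$, and $6\sqrt7<16$.

\subsubsection{Small learning rates}

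If $\Lambda_T\le K+4H$, then \eqref{eq:vbounds} gives $\ER\ge H-v_T\ge H\gamma^{K+4H}$, which implies \eqref{eq:goal}.

\subsubsection{Large learning rates}

Suppose that $\Lambda_T>K+4H$.

\paragraph{Step 1: choosing a final window.}
Let $\tau\ge0$ be the last time with $\Lambda_T-\Lambda_\tau\ge K+2H+1$. Since the step sizes are at most $1$ and $H\ge2$,
\begin{equation}
K+2H+1\ \le\ \Lambda_T-\Lambda_\tau\ \le\ K+3H.\label{eq:window}
\end{equation}
Hence $\Lambda_\tau\ge H$, and \eqref{eq:vbounds} gives $v_u\ge H/2$ for all $u\ge\tau$.

\paragraph{Step 2: cutting the window into blocks.}
Cut $(\tau,T]$ at the elements of $\cC$ and at the multiples of $\lceil T/H\rceil$. This produces at most $K+H+1$ blocks $(u,u']$. For $t$ in such a block, $(u,t-1]$ contains no element of $\cC$, and $B(t-1-u)\le B(\lceil T/H\rceil-1)\le N/H$. Lemma~\ref{lem:gap} therefore gives
\[
\E|D_{t-1}|\ge g\,(1-\varphi_{u,t-1}),\qquad\text{where}\quad g:=\frac{\gamma}{2\sqrt{1+6N/H^2}}.
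\]

\paragraph{Step 3: summing over the blocks.}
Since $\eta_t\varphi_{u,t-1}=\varphi_{u,t-1}-\varphi_{u,t}$, each block loses at most one unit of its total step size:
\begin{equation}
\sum_{t=u+1}^{u'}\eta_t(1-\varphi_{u,t-1})=\Lambda_{u'}-\Lambda_u-(1-\varphi_{u,u'})\ \ge\ \Lambda_{u'}-\Lambda_u-1.\label{eq:telescope}
\end{equation}
Adding over the blocks and using the lower bound in \eqref{eq:window}, we get
\[
\sum_{t=\tau+1}^T\eta_t\,\E|D_{t-1}|\ \ge\ g\,\big(\Lambda_T-\Lambda_\tau-(K+H+1)\big)\ \ge\ gH.
\]
By the upper bound in \eqref{eq:window}, $\gamma^{2(\Lambda_T-\Lambda_t)}\ge\gamma^{2K+6H}$ for $t>\tau$. Lemma~\ref{lem:bias} now gives $\ER\ge\frac13\gamma^{2K+6H+2}gH$, which is \eqref{eq:goal}.\qed

\subsection{Proofs of auxiliary lemmas}

\subsubsection{Proof of Lemma~\ref{lem:bias}}

By symmetry, the tables of all agents have the same law. Hence averaging changes no expected entry, and $\E\widehat Q=\E Q_T$. Set
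\[
y_t:=\E[Q_t(0,1)+Q_t(0,2)]-v_t.
\]
The linear form $Q(0,1)+Q(0,2)-Q(1,1)$ vanishes at $Q^\star$ and has mean $y_T$ at $\widehat Q$, so $y_T\le3\,\ER$.

Taking expectations in \eqref{eq:local} gives
\begin{equation}
\E Q_t(0,a)=(1-\eta_t)\E Q_{t-1}(0,a)+\eta_t\Big(\frac12+\gamma^2\,\E V_{t-1}(0)+\frac{\gamma(1-\gamma)}2v_{t-1}\Big).\label{eq:mean}
\end{equation}
Add these equations for $a=1,2$ and subtract \eqref{eq:v}. Since $2V_t(0)\ge Q_t(0,1)+Q_t(0,2)+|D_t|$ for every $t$, we obtain
\begin{align*}
y_t&=(1-\eta_t)y_{t-1}+\eta_t\gamma^2\big(2\,\E V_{t-1}(0)-v_{t-1}\big)\\
&\ge\big(1-\eta_t(1-\gamma^2)\big)y_{t-1}+\gamma^2\eta_t\,\E|D_{t-1}|.
\end{align*}
Unroll this from $y_0=0$, and use $1-\eta_k(1-\gamma^2)\ge\gamma^{2\eta_k}$ from \eqref{eq:elementary}.\qed

\subsubsection{Proof of Lemma~\ref{lem:gap}}

The case $t=u$ is trivial, so let $n:=B(t-u)\ge1$. Write $X_{k,b}:=Z_{k,b}(0,1)$ and $Y_{k,b}:=Z_{k,b}(0,2)$. These are i.i.d.\ symmetric variables in $\{-1,0,1\}$, each nonzero with probability $1/H$. We test $D_t$ against the sign
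\[
\sigma:=\sgn(S),\qquad S:=\sum_{k=u+1}^t\sum_{b=1}^B(X_{k,b}-Y_{k,b}),
\]
where $\sgn(0)=0$. As $S$ is symmetric and independent of $D_u$, we have $\E[\sigma D_u]=0$.

\paragraph{Step 1: reflecting one pair of samples.}
Fix $k\in(u,t]$ and $b$, and write $(X,Y):=(X_{k,b},Y_{k,b})$. On the three states $x=-1,0,1$,
\[
V_{k-1}(x)=V_{k-1}(0)+\frac{v_{k-1}}2\,x+\beta x^2,\qquad\text{where}\quad\beta:=\frac{v_{k-1}}2-V_{k-1}(0).
\]
Replace $(X,Y)$ by $(-Y,-X)$ and keep all other samples. This map preserves the joint law of the samples. It preserves $X-Y$, and hence $\sigma$. It also preserves $\beta$, which depends only on iterations before $k$. But it negates $X^2-Y^2$. Therefore $\E[\sigma\beta(X^2-Y^2)]=0$, and
\begin{equation}
\E\big[\sigma\big(V_{k-1}(X)-V_{k-1}(Y)\big)\big]=\frac{v_{k-1}}2\,\E[\sigma(X-Y)]=v_{k-1}\frac{\E|S|}{2n}.\label{eq:reflection}
\end{equation}
The last equality holds because the $n$ terms of $S$ are exchangeable and $\sigma S=|S|$.

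\paragraph{Step 2: unrolling the gap.}
Neither of the two entries is averaged at a time $k\in(u,t]$. So \eqref{eq:local} and \eqref{eq:reflection} give
\[
\E[\sigma D_k]=(1-\eta_k)\,\E[\sigma D_{k-1}]+\eta_k\,\gamma v_{k-1}\frac{\E|S|}{2n}.
\]
Starting from $\E[\sigma D_u]=0$ and using $v_{k-1}\ge v_u$, induction on $k$ yields
\begin{equation}
\E|D_t|\ \ge\ \E[\sigma D_t]\ \ge\ \gamma v_u(1-\varphi_{u,t})\frac{\E|S|}{2n}.\label{eq:unrolled}
\end{equation}

\paragraph{Step 3: bounding the i.i.d.\ sum.}
The variable $S$ is a sum of $2n$ independent symmetric variables whose second and fourth moments equal $1/H$. Hence $\E S^2=w:=2n/H$ and $\E S^4\le w+3w^2$. H\"older's inequality gives $(\E S^2)^3\le(\E|S|)^2\,\E S^4$, so
\[
\frac{\E|S|}{2n}\ \ge\ \frac1{2n}\cdot\frac w{\sqrt{1+3w}}=\frac1{H\sqrt{1+6n/H}}.
\]
Substituting this into \eqref{eq:unrolled} proves the lemma.\qed

\section{Proof of Proposition~\ref{prop:compression}}
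\label{app:compression}

\subsection{The lower bound under compression}

The proof of Theorem~\ref{thm:main} uses $K$ only through $|\cC|\le K$, which holds in both cases of part~(a). Modify the instance so that, at state $1$, every action other than action $1$ has reward $0$ and leads to state $-1$. The values $Q^\star(0,a)$ and $Q^\star(1,1)$ are unchanged.

A nonnegative estimate with mean zero vanishes almost surely. Hence the modified entries and the entries at state $-1$ remain zero. Thus $V_t^m(-1)=0$, and $\widetilde v_t:=V^m_t(1)=Q^m_t(1,1)$ is common to all agents. The local update of $\widetilde v_t$ is the affine map in \eqref{eq:v}. The routine is conditionally unbiased and its randomness is independent of the samples, so by induction
\[
\E[\widetilde v_t\mid\text{all samples}]=v_t.
\]

It follows that $\ER\ge H-v_T$. Also, \eqref{eq:mean} holds after averaging over the agents, so Lemma~\ref{lem:bias} holds with $\E|D_{t-1}|$ averaged over the agents.

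In Lemma~\ref{lem:gap}, apply the reflection with the randomness of the routine held fixed. The linear coefficient of $V_{k-1}$ is now $\widetilde v_{k-1}/2$. Since $\sigma(X-Y)$ is a function of the samples,
\[
\E[\widetilde v_{k-1}\,\sigma(X-Y)]=v_{k-1}\,\E[\sigma(X-Y)].
\]
Thus \eqref{eq:reflection}, and with it Lemma~\ref{lem:gap}, holds for every agent. The main analysis then applies unchanged.\qed

\subsection{The need for the bit convention}

Let $d:=|\cS||\cA|$, $B=1$ and $\eta_t=1/2$, and communicate in every iteration. All agents then share the table $Q_{t-1}$, and the entries of $Q^m_{t-1/2}$ lie in $[0,U_t]$, where $U_t:=1+\|Q_{t-1}\|_\infty$ is known to the server. Agent $m$ uploads a uniformly random index $j_m\in\cS\times\cA$ and one Bernoulli bit $\xi_m$ with mean $Q^m_{t-1/2}(j_m)/U_t$. The server returns
\[
Q_t=\frac1M\sum_{m=1}^MdU_t\,\xi_m\mathbf e_{j_m},
\]
where $\mathbf e_j$ is a standard basis vector. This routine is admissible, and $\CCb=N(1+\lceil\log_2d\rceil)$.

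Given $Q_{t-1}$, the $M$ summands are i.i.d., with mean $\frac12(Q_{t-1}+\cT Q_{t-1})$ and Euclidean norm at most $dU_t$. The operator $\cT$ is a $\gamma$-contraction in $\ell_\infty$. So for every MDP, $\delta_t:=\E\|Q_t-Q^\star\|_\infty$ satisfies
\[
\delta_0\le H,\qquad\delta_t\le\frac{1+\gamma}2\,\delta_{t-1}+\frac{d\,(1+H+\delta_{t-1})}{\sqrt M}.
\]
Hence $\limsup_{M\to\infty}\ER(\sA;N,M)\le H\big(\frac{1+\gamma}2\big)^N$.

Choose $N\ge\max\{16,H\}$ so large that this bound is less than $C_\gamma/(\sqrt N\log^3N)$. Then choose $d$ so large that $N(1+\lceil\log_2d\rceil)\le c_1dH/\log^2N$. For large $M$, the bit-level hypothesis of Corollary~\ref{cor:SC} holds and its conclusion fails.\qed

\end{document}
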